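\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Ex}{\mathbb{E}}

\title{A short convergence proof for softmax aggregation in blockchain based federated learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Softmax aggregation is a federated learning rule that weights each local model by the exponential of its negative validation loss. Wu and Klabjan prove that it converges for smooth strongly convex objectives. Their proof combines an induction on the number of workers with two imported results, the Lipschitz property of softmax and a multi-step descent estimate of Zhou and Cong. In this paper we give a self-contained proof, about one page long, that needs none of the three. First, we control the aggregation step by a multiplicative bound with a two-line proof. Second, we control local training by the ordinary one-step descent inequality and one application of Cauchy--Schwarz. The proof covers all of the original parameters. It also removes the cubic noise term from the bound, and it requires neither strong convexity nor decreasing learning rates.
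\end{abstract}

\section{Introduction}
In federated learning (FL), workers train copies of a model on private data and the copies are periodically merged \cite{FL}. Blockchain based FL performs the merge without a trusted server. In the SABFL framework of Wu and Klabjan \cite{sabfl}, validators estimate the population loss of each worker's model, and a miner averages the models using the softmax of the negative estimates. The main theorem of \cite{sabfl} bounds the expected weighted sum of squared gradient norms along the resulting global models.

A proof has two obstacles to overcome. The aggregation weights are inexact and are correlated with the models they multiply. Additionally, a worker takes $E$ local steps per block, and the theorem measures the progress of all $E$ steps by the gradient at the start of the block. The existing proof deals with each obstacle by citing a result that has a separate proof of its own.

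We deal with both directly, and our contributions are threefold. First, we observe that validation errors of size $\eta$ keep the softmax weighted loss below $e^{2\eta}$ times the mean loss. This replaces the induction, the Lipschitz property and the norm conversions in \cite{sabfl}. Second, we bound the starting gradient by the later gradients, whose squared norms are already controlled by the one-step descent inequality. This replaces the multi-step analysis of \cite{kavg}. Third, the shorter argument gives a smaller bound under weaker hypotheses.

Section \ref{lit_review} compares our proof with earlier ones, Section \ref{operations} states the algorithm and the results, and Section \ref{conclusion} concludes. Appendix A contains the entire proof of the main theorem.

\section{Related Works}\label{lit_review}
The closest work is that of Wu and Klabjan \cite{sabfl}, whose proof is the only one of their theorem that we know. They show by induction that exact softmax weights do no worse than uniform weights. They then pass to inexact weights through the Lipschitz bound of Gao and Pavel \cite{softmax_properties} and a chain of norm comparisons that costs a factor $K^{5/2}$ for $K$ workers. We keep their overall plan, which is to compare with the mean worker loss by convexity and then to telescope. Our comparison of the weights is coordinatewise, so no norms are involved. Its two ingredients are known, and we prove both. The case of exact weights is an instance of Chebyshev's sum inequality \cite{hlp}, and the factor $e^{2\eta}$ is the one in McSherry and Talwar's privacy analysis of the exponential mechanism \cite{expmech}.

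For local training, \cite{sabfl} quotes an estimate from within a proof of Zhou and Cong \cite{kavg}, who later extend their analysis to hierarchical averaging \cite{hier}. That proof applies smoothness to the displacement over a whole block. It must then expand the inner products between the starting gradient and the later ones, bound the drift of each local iterate from the start, and separately bound the second moment of the total displacement. Our Lemma \ref{local} applies smoothness only to consecutive iterates, and one Cauchy--Schwarz inequality takes the place of these three steps. The learning rate condition, and its use in bounding the coefficients of a double sum, come from \cite{kavg}. Their route also yields a variance reduction for uniform averaging over many workers, which ours does not and which \cite{sabfl} does not use.

Bounding the drift of local iterates is the usual approach to local stochastic gradient descent \cite{stich}, including in recent analyses of more general FL settings \cite{morishita, xiang}. Such lemmas usually have generous constants or smaller learning rates, so they do not directly give the theorem considered here. Other loss based aggregation rules include the Boltzmann weights of Guo et al.\ \cite{wasgd} and the inverse loss weights of FedLBW \cite{fedlbw}. Their guarantees concern different algorithms.

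\section{SABFL Framework}\label{operations}
\subsection{Softmax Aggregation}
Each block of SABFL involves $K$ workers, $V$ validators and a miner. Every worker takes $E\geq 1$ stochastic gradient steps from the current global model, the validators score the results, and the miner forms the next global model. The selection of participants and the rewards play no role in the theorem, and we refer to \cite{sabfl} for them. Algorithm \ref{alg} restates the procedure analyzed there (their Algorithm 2). Here $F(\w)=\Ex_{\xi\sim\mathcal{D}}f(\w;\xi)$ is the population loss on $\mathbb{R}^d$, and $\alpha_r>0$ and $B_r$ are the learning rate and the batch size of block $r$.

\begin{algorithm}
\caption{Softmax aggregation \cite{sabfl}}\label{alg}
\begin{algorithmic}
\State Fix $\tw^{0}\in\mathbb{R}^d$ and tolerances $\epsilon,\tilde\epsilon>0$
\For{$r=1,2,\dots$}
  \For{each worker $i=1,\dots,K$}
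    \State $\w_i^{r,0}=\tw^{r-1}$
    \State $\w_i^{r,t}=\w_i^{r,t-1}-\alpha_r\nabla f(\w_i^{r,t-1};\xi_i^{r,t})$ for $t=1,\dots,E$, with batches $\xi_i^{r,t}$ of size $B_r$
  \EndFor
  \For{each validator $j=1,\dots,V$}
    \State Obtain $\tilde F_j(\w_i^{r,E})$ within $\tilde\epsilon$ of $F(\w_i^{r,E})$ for all $i$
    \State $m_j^r=\max_i|\tilde F_j(\w_i^{r,E})|+\tilde\epsilon$
    \State Obtain $\hat F_j(\w_i^{r,E})$ within $\epsilon/(2^rK^{5/2}m_j^r)$ of $F(\w_i^{r,E})$ for all $i$
  \EndFor
  \State $\hat F(\w_i^{r,E})=\frac1V\sum_j\hat F_j(\w_i^{r,E})$ and $\hat p_i^r=e^{-\hat F(\w_i^{r,E})}\big/\sum_s e^{-\hat F(\w_s^{r,E})}$ for all $i$
  \State $\tw^r=\sum_i\hat p_i^r\,\w_i^{r,E}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}\label{analysis}
Let $F^*=\inf_{\w}F(\w)$. We work under the assumptions of \cite{sabfl}, with strong convexity relaxed to convexity.

\begin{assumption}\label{validator}
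Each validator can estimate $F$ at any point to any prescribed positive accuracy.
\end{assumption}

\begin{assumption}\label{lip}
$F$ is nonnegative, convex and differentiable, and $\nabla F$ is $L$-Lipschitz with $L>0$.
\end{assumption}

\begin{assumption}\label{unbiased}
For every $\w$, a sample $\xi\sim\mathcal D$ satisfies $\Ex\nabla f(\w;\xi)=\nabla F(\w)$.
\end{assumption}

\begin{assumption}\label{var_bound}
For every $\w$, a sample $\xi\sim\mathcal D$ satisfies $\Ex\|\nabla f(\w;\xi)\|^2-\|\nabla F(\w)\|^2\leq M$.
\end{assumption}

As in \cite{kavg}, the batch gradient $\nabla f(\w;\xi_i^{r,t})$ is the mean over $B_r$ fresh independent samples, so it is unbiased with variance at most $M/B_r$. This convention is implicit in \cite{sabfl} and is the source of the factor $1/B_r$ in their bound. We can now state the main theorem, which is proved in Appendix A.

\begin{theorem}\label{main_res}
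Let Assumptions \ref{validator}--\ref{var_bound} hold, let $\delta\in(0,1)$, and suppose that for all $r$
\begin{equation}\label{rate}
\frac{L^2\alpha_r^2(E+1)(E-2)}{2}+L\alpha_rE\leq1,\qquad L^2\alpha_r^2\leq1-\delta .
\end{equation}
Then for every $R\in\mathbb N$ the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{main_bound}
\Ex\sum_{r=1}^R\alpha_r\|\nabla F(\tw^{r-1})\|^2\leq\frac{1}{E-1+\delta}\left(2\big(F(\tw^0)-F^*\big)+\sum_{r=1}^R\frac{LE^2\alpha_r^2M}{B_r}+2\epsilon\right).
\end{equation}
In particular, if $\sum_r\alpha_r=\infty$ and $\sum_r\alpha_r^2/B_r<\infty$, then
\begin{equation*}
\frac{1}{\sum_{s=1}^R\alpha_s}\,\Ex\sum_{r=1}^R\alpha_r\|\nabla F(\tw^{r-1})\|^2\to0\quad\text{as }R\to\infty .
\end{equation*}
\end{theorem}

This contains Theorem 1 of \cite{sabfl}. The bound there is (\ref{main_bound}) with each noise term replaced by
\begin{equation*}
\frac{LE\alpha_r^2M\,[6E+L(2E-1)(E-1)\alpha_r]}{6B_r}\;\geq\;\frac{LE^2\alpha_r^2M}{B_r}.
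\end{equation*}
The original also assumes that $\alpha_r$ decreases and, for the limit, that $\sum_r\alpha_r^3/B_r$ is finite. (Its summability conditions are printed with ``$\leq\infty$'', which we read as ``$<\infty$''.)

\subsection{Generalization}
Nothing in this subsection is needed for Theorem \ref{main_res}. Our proof shows that the factor $K^{5/2}$ in the validators' tolerance can be replaced by $2$. The one-step estimates in the proof also give a bound for learning rates that do not shrink with $E$, which we derive in Appendix B.

\begin{theorem}\label{large_rate}
If Assumptions \ref{validator}--\ref{var_bound} hold and $L\alpha_r\leq1$ for all $r$, then for every $R\in\mathbb N$
\begin{equation*}
\Ex\sum_{r=1}^R\frac{1-(1-L\alpha_r)^{2E}}{L}\,\|\nabla F(\tw^{r-1})\|^2\leq2\big(F(\tw^0)-F^*\big)+\sum_{r=1}^R\frac{LE^2\alpha_r^2M}{B_r}+2\epsilon .
\end{equation*}
\end{theorem}

The coefficients on the left are exact for $F(\w)=\frac L2\|\w\|^2$ with noiseless gradients, where the left side equals $2(F(\tw^0)-F(\tw^R))$.

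\section{Conclusion}\label{conclusion}
The convergence theorem for softmax aggregation follows from two elementary facts. Approximate softmax weights increase the mean loss by a factor of at most $e^{2\eta}$, and the gradient at the start of a block is bounded by the gradients that the local steps pay for. Both have short direct proofs, and together they give the theorem of \cite{sabfl} for all of its parameters, without the cubic noise term.

\newpage

\section*{Appendix}
\subsection*{A. Proof of Theorem \ref{main_res}}
We begin with the aggregation step.

\begin{proposition}\label{softmax}
Let $y_1,\dots,y_K\geq0$ have mean $\bar y$, let $|\hat y_i-y_i|\leq\eta$ for all $i$, and let $\hat p_i=e^{-\hat y_i}/\sum_se^{-\hat y_s}$. Then $\sum_i\hat p_iy_i\leq e^{2\eta}\bar y$.
\end{proposition}
\emph{Proof.} Since $e^{-y}$ is decreasing, $\sum_i(y_i-\bar y)e^{-y_i}\leq\sum_i(y_i-\bar y)e^{-\bar y}=0$. Therefore
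\begin{equation*}
\sum_i\hat p_iy_i\leq\frac{e^{\eta}\sum_iy_ie^{-y_i}}{e^{-\eta}\sum_ie^{-y_i}}\leq e^{2\eta}\bar y. \tag*{$\blacksquare$}
\end{equation*}

Next we follow one worker through one block.

\begin{lemma}\label{local}
Let $\nabla F$ be $L$-Lipschitz, fix $\w^0$, and let $\w^{t+1}=\w^t-\alpha\mathbf G_t$, where, given the past, $\mathbf G_t$ has mean $\nabla F(\w^t)$ and variance at most $\sigma^2$. If $x=L\alpha>0$ satisfies $\frac12(E+1)(E-2)x^2+Ex\leq1$, then
\begin{equation*}
(E-x^2)\,\alpha\|\nabla F(\w^0)\|^2\leq2\,\Ex[F(\w^0)-F(\w^E)]+LE^2\alpha^2\sigma^2 .
\end{equation*}
\end{lemma}
\emph{Proof.} Write $\g_t=\nabla F(\w^t)$ and $a_t=\Ex\|\g_t\|^2$, so that $\Ex\|\mathbf G_t\|^2\leq a_t+\sigma^2$. The Lipschitz condition gives $\|\g_t-\g_{t+1}\|\leq x\|\mathbf G_t\|$. Integrated along the step, it also gives the usual descent inequality $F(\w^{t+1})\leq F(\w^t)-\alpha\langle\g_t,\mathbf G_t\rangle+\frac{\alpha x}{2}\|\mathbf G_t\|^2$ \cite{optimization}. In expectation these read
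\begin{align}
\Ex\|\g_t-\g_{t+1}\|^2&\leq x^2(a_t+\sigma^2),\label{change}\\
(2-x)a_t&\leq\tfrac2\alpha\,\Ex[F(\w^t)-F(\w^{t+1})]+x\sigma^2 .\label{descent}
\end{align}
Apply the Cauchy--Schwarz inequality $\|\sum_k\mathbf v_k\|^2\leq(\sum_k\lambda_k)\sum_k\|\mathbf v_k\|^2/\lambda_k$ to $\g_0=\g_t+\sum_{s<t}(\g_s-\g_{s+1})$ with weights $1,x,\dots,x$. By (\ref{change}),
\begin{equation}\label{key}
a_0\leq(1+tx)\Big(a_t+x\sum_{s<t}a_s+tx\sigma^2\Big).
\end{equation}
Sum (\ref{key}) over $t=0,\dots,E-1$. On the right, the coefficient of $a_s$ is
\begin{equation*}
c_s=1+sx+x\sum_{s<t<E}(1+tx)=1+(E-1)x+x^2\sum_{s<t<E}t .
\end{equation*}
Since $\sum_{0<t<E}t=\frac12(E+1)(E-2)+1$, the hypothesis says exactly that $c_0\leq2-x+x^2$. Hence $c_s\leq c_0-x^2\leq2-x$ for $1\leq s<E$. Moreover $1+tx\leq2$ for $t<E$, because either $E=1$ and $t=0$, or $E\geq2$ and $Ex\leq1$. Moving $x^2a_0$ to the left, and then using (\ref{descent}) and $\sum_{t<E}(2t+1)=E^2$, we obtain
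\begin{equation*}
(E-x^2)a_0\leq\sum_{t<E}\big[(2-x)a_t+2tx\sigma^2\big]\leq\tfrac2\alpha\,\Ex[F(\w^0)-F(\w^E)]+E^2x\sigma^2. \tag*{$\blacksquare$}
\end{equation*}

\medskip
\noindent\emph{Proof of Theorem \ref{main_res}.} Local steps and convex combinations preserve square integrability, and $F$ grows at most quadratically, so all expectations are finite. Fix $r$ and set
\begin{equation*}
y_i=F(\w_i^{r,E}),\qquad S=\sum_i\hat p_i^ry_i,\qquad m=\min_jm_j^r,\qquad\eta=\frac{\epsilon}{2^rK^{5/2}m}.
\end{equation*}
The algorithm ensures $0\leq y_i\leq m$ and $|\hat F(\w_i^{r,E})-y_i|\leq\eta$. Proposition \ref{softmax} gives $(1-2\eta)S\leq e^{-2\eta}S\leq\bar y$, so $S\leq\bar y+2\eta m$. If $K\geq2$ then $2\eta m\leq\epsilon/2^r$, and if $K=1$ then $S=\bar y$. By convexity, on every sample path,
\begin{equation}\label{aggregate}
F(\tw^r)\leq S\leq\frac1K\sum_{i=1}^KF(\w_i^{r,E})+\frac{\epsilon}{2^r}.
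\end{equation}
Conditionally on the first $r-1$ blocks, Lemma \ref{local} applies to each worker with $\w^0=\tw^{r-1}$, $\alpha=\alpha_r$ and $\sigma^2=M/B_r$, and (\ref{rate}) gives $E-x^2\geq E-1+\delta$. Averaging over the workers, taking expectations and using (\ref{aggregate}),
\begin{equation*}
(E-1+\delta)\,\alpha_r\Ex\|\nabla F(\tw^{r-1})\|^2\leq2\,\Ex[F(\tw^{r-1})-F(\tw^r)]+\frac{LE^2\alpha_r^2M}{B_r}+\frac{2\epsilon}{2^r}.
\end{equation*}
Summing over $r\leq R$ and using $F(\tw^R)\geq F^*$ proves (\ref{main_bound}). If $\sum_r\alpha_r^2/B_r<\infty$, the right side of (\ref{main_bound}) is bounded in $R$, and dividing by $\sum_{s\leq R}\alpha_s\to\infty$ gives the limit. \hfill$\blacksquare$

\subsection*{B. Proof of Theorem \ref{large_rate}}
We keep the notation of Lemma \ref{local}, now with $0<x\leq1$, and put $\rho=1-x$. Inequalities (\ref{change}), (\ref{descent}) and (\ref{aggregate}) hold for every learning rate. Taking expectations in
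\begin{equation*}
x\|\g_{t+1}\|^2-x\rho\|\g_t\|^2+\rho\|\g_t-\g_{t+1}\|^2=\|\g_{t+1}-\rho\g_t\|^2\geq0
\end{equation*}
and using (\ref{change}) gives $a_{t+1}\geq\rho^2a_t-x\sigma^2$, hence $a_t\geq\rho^{2t}a_0-tx\sigma^2$. We insert this in (\ref{descent}) and sum over $t<E$. Since $(2-x)\sum_{t<E}\rho^{2t}=(1-\rho^{2E})/x$ and $\sum_{t<E}((2-x)t+1)\leq E^2$, multiplying by $\alpha$ yields
\begin{equation*}
\frac{1-\rho^{2E}}{L}\,\|\nabla F(\w^0)\|^2\leq2\,\Ex[F(\w^0)-F(\w^E)]+LE^2\alpha^2\sigma^2 .
\end{equation*}
The theorem follows by averaging over the workers, applying (\ref{aggregate}) and summing over $r$, as in Appendix A. \hfill$\blacksquare$

\end{document}
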